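\documentclass[runningheads]{llncs}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newcommand{\zero}{\texttt{0}}
\newcommand{\one}{\texttt{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}

\begin{document}

\title{On the Inapproximability of Morphism-Based Repetitiveness Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Inapproximability of Morphism-Based Repetitiveness Measures}
\institute{}
\maketitle

\begin{abstract}
The size $\ell$ of the smallest L-system generating a string of length $n$, and the size $\nu$ of its smallest NU-system, are repetitiveness measures that can fall far below the substring complexity $\delta$. It has remained open whether an efficient compressor can find representations of about those sizes.

We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the measure $\ell$ cannot be approximated in polynomial time within a factor $n^{1/4-\eps}$ on alphabets of polynomial size. Under stronger assumptions, no change of output format removes the obstacle. If the $k$-partite planted clique conjecture holds, no polynomial-time compressor saves a constant fraction of the bits on all long binary strings with $\ell\le n^{4/5+\eps}$. If there are pseudorandom functions in $\mathrm{NC}^1$, the same holds for $\nu\le n^{1/2+\eps}$. Without assumptions, we give a polynomial-time compressor that uses $O(\ell^2\sqrt n)$ words, and an explicit family where $\nu=O(\log n)$ while both $\ell$ and $\delta$ are $n^{\Omega(1)}$.
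\keywords{L-systems \and Repetitiveness measures \and Text compression \and Hardness of approximation}
\end{abstract}

\section{Introduction}

A measure of repetitiveness is meant to say how much space a string collection should take. It is called {\em reachable} when every string has a representation of that size. To store the collection, however, one also has to find the representation.

For measures based on copying substrings, this second requirement costs little. The sizes $b$, $z$ and $g$ of the smallest bidirectional macro-scheme, Lempel-Ziv parse and grammar are all within a polylogarithmic factor of the substring complexity $\delta$, which is computable in linear time \cite{KNP}. Although the smallest grammar is NP-hard to find, it can be approximated within a logarithmic factor \cite{Charikar,Rytter}.

Navarro and Urbina \cite{NU21,NU22,NU25} introduced two reachable measures of a different nature. An {\em L-system} describes a string by iterating a morphism and then applying a coding. A {\em NU-system} may, in addition, extract substrings of the iterates. Their smallest sizes are $\ell=O(g)$ and $\nu=O(\min(\ell,b))$. Navarro and Urbina showed that $\ell$ can be $\sqrt n$ times smaller than $\delta$, and proposed these measures as a route to better compressors \cite{NU22}.

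They suspected that both measures are NP-hard to compute, and noted the lack of methods to bound them from below \cite{NU21}. NP-hardness alone would leave them in the same position as grammars. The question that matters for compression is whether they can be {\em approached} efficiently, with L-systems or by any other means. We know of no earlier hardness result for either measure. Our results are the following, where $\eps>0$ is any constant.

\begin{enumerate}
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, $\ell$ cannot be approximated within $n^{1/4-\eps}$ in polynomial time, on alphabets of polynomial size (Theorem~\ref{thm:np}).
\item Under the $k$-partite planted clique conjecture, no polynomial-time compressor, whatever its format, saves a constant fraction of the bits on all long binary strings with $\ell\le n^{4/5+\eps}$ (Theorem~\ref{thm:pc}). Under this conjecture, then, $\ell$ is reachable but not efficiently reachable.
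\item NU-systems can run branching programs (Lemma~\ref{lem:bp}). Hence, if there are pseudorandom functions in $\mathrm{NC}^1$, for instance if factoring Blum integers is hard, the same failure occurs on strings with $\nu\le n^{1/2+\eps}$ (Theorem~\ref{thm:nu}).
\item There is a polynomial-time compressor that uses $O(\ell^2\sqrt n)$ words, and is always within a factor $O(n^{3/4})$ of $\ell$ (Theorem~\ref{thm:alg}).
\item There is an explicit family with $\nu=O(\log n)$, $\ell=\Omega(n^{1/4}/\sqrt{\log n})$ and $\delta=\Omega(n/\log n)$ (Theorem~\ref{thm:sep}). The gap between $\nu$ and $\min(\ell,b)$ obtained in \cite{NU22} was a factor $\log n/\log\log n$. That paper asks whether $\nu=\Omega(\ell\log\log n/\log n)$ or $\nu=\Omega(\delta/\sqrt n)$ always holds; neither does.
\end{enumerate}

The first two results exploit the same feature. A rule of an L-system produces different strings at different levels, so it can be shared by parts of the text that look unrelated. It is hard to discover which parts can share a rule.

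The inference of an L-system from a sequence of its derivation steps is a different problem, some of whose versions are NP-complete; see \cite{LMR} and its references. Kosoy \cite{Kosoy} studies the tension between expressiveness and efficiency for other measures, in the setting of prediction. We credit the techniques we borrow at the places where we use them.

\section{Basic concepts}

We write $[m]=\{1,\dots,m\}$. Space is measured in words of $O(\log n)$ bits.

\subsection{L-systems and NU-systems}

An {\em L-system} \cite{NU22} consists of a set $V$ of {\em letters}, a non-erasing morphism $\varphi:V^*\to V^*$, a coding $\tau:V\to V$, an axiom $s\in V^+$, and integers $d$ and $n$. It generates $w=\tau(\varphi^d(s))[1:n]$, and its size is $\sum_{a\in V}|\varphi(a)|+|s|+|V|+2$. As in \cite{NU22}, $d$ must fit in $O(1)$ words: we fix any constant $c_0\ge1$ and require $d\le n^{c_0}$. The smallest size of an L-system generating $w$ is $\ell(w)$.

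The rules of a {\em NU-system} may also contain {\em extractions} $a(k)[i:j]$, of constant size and with indexes at most $n$. An extraction stands for $\tau(\varphi^k(a))[i:j]$, and its letters are subsequently rewritten like any others \cite{NU21}. The smallest size is $\nu(w)$. All the NU-systems we build are acyclic, so their validity is immediate. In our constructions, unspecified rules and values of $\tau$ are the identity.

When analyzing an L-system, we add a fresh letter with right-hand side $s$, which becomes the root of the {\em derivation tree}. We let $\sigma$ be the resulting number of letters, which is at most the size of the system. A node with letter $a$ and {\em height} $t$ has {\em yield} $\varphi^t(a)$ and {\em length} $|\varphi^t(a)|$. For fixed $a$, this length is non-decreasing in $t$. A node is {\em relevant} if its yield starts within the first $n$ positions of $\varphi^d(s)$.

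A letter $a$ is {\em bounded} if $|\varphi^t(a)|$ is bounded in $t$, and {\em growing} otherwise. The next facts are standard \cite{RS}.

\begin{lemma}\label{lem:growth}
(a) If $a$ is bounded, every letter $c$ of $\varphi^\sigma(a)$ satisfies $\varphi^p(c)=c$ for some $p\in[\sigma]$. In particular, $|\varphi^t(a)|$ is the same for all $t\ge\sigma$. (b) If $a$ is growing, then $|\varphi^t(a)|>t/\sigma$.
\end{lemma}

\begin{proof}
(a) The path from $a$ to $c$ repeats a letter $e$, so $\varphi^p(e)$ contains $e$ for some $p\in[\sigma]$. Since $e$ is bounded, $\varphi^p(e)=e$, and $c$ lies on this cycle of rules of length one. (b) If $|\varphi^{t+\sigma}(a)|=|\varphi^t(a)|$, each letter of $\varphi^t(a)$ starts a chain of $\sigma$ rules of length one. The chain closes a cycle, so $a$ is bounded. Thus a growing letter gains length at least once every $\sigma$ steps.\qed
\end{proof}

\subsection{Compressors and tests}

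The following notion lets us treat all output formats at once.

\begin{definition}
Let $\mu$ be a measure and $c,\eta\in(0,1)$. A {\em $(c,\eta)$-test} for $\mu$ is a randomized polynomial-time algorithm such that, for all large $n$, every $w\in\{\zero,\one\}^n$ with $\mu(w)\le n^c$ is accepted with probability at least $2/3$, and at most $2^{(1-\eta)n}$ strings in $\{\zero,\one\}^n$ are accepted with probability above $1/3$.
\end{definition}

Suppose that a lossless polynomial-time compressor writes every long binary string with $\mu\le n^c$ in at most $(1-2\eta)n$ bits. Accepting when its output is that short gives a $(c,\eta)$-test, even if decompression is slow. For $\mu\in\{\ell,\nu\}$, an algorithm approximating $\mu$ within $n^{1-c-\eps}$ also gives a test, because only $2^{O(n^{1-\eps}\log n)}$ binary strings have $\mu\le n^{1-\eps}$.

\section{Sharing rules across levels}

We first describe how a rule can be reused. Let $G$ be a matrix of symbols and $N$ an integer. A {\em template} is a pair $(y,m)$, where $y$ is a non-empty string of column indexes of $G$, $m\ge0$, and $G$ has at least $N+m$ rows. Its {\em reading at} $\rho\in[N]$ is the string obtained by replacing each $\gamma$ in $y$ by $G[\rho+m,\gamma]$. A {\em page} is a concatenation of $N$ strings, called its {\em lines}.

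\begin{lemma}\label{lem:pages}
Let $w$ be a concatenation of $P$ pages, where the $\rho$-th line of each page is the reading at $\rho$ of some template. If $G$ has $|G|$ entries and the distinct templates used have total length $Y$, then $\ell(w)=O(|G|+Y+PN)$.
\end{lemma}

\begin{proof}
For each entry of $G$ take a letter $g_{i,\gamma}$ with $\tau(g_{i,\gamma})=G[i,\gamma]$, and with rule $g_{i,\gamma}\to g_{i-1,\gamma}$ if $i>1$. For each template $(y,m)$ take a letter with right-hand side $g_{N+m,y[1]}\cdots g_{N+m,y[|y|]}$. For a page whose lines use the template letters $T_1,\dots,T_N$, take letters $c_1,\dots,c_N$ with rules
\[
c_\rho\to T_\rho\,c_{\rho+1}\quad(\rho<N),\qquad c_N\to T_N .
\]
The axiom concatenates the right-hand sides of the letters $c_1$ of all the pages, and $d=N$. The letter $T_\rho$ appears after $\rho-1$ steps and is rewritten at step $\rho$. The remaining $N-\rho$ steps turn each $g_{N+m,\gamma}$ into $g_{\rho+m,\gamma}$.\qed
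\end{proof}

The next lemma is a partial converse: on short blocks, every L-system behaves in this way.

\begin{lemma}\label{lem:types}
Consider an L-system of size $S$, and cut $\varphi^d(s)[1:n]$ into blocks of length $L$, where $L$ divides $n$ and $n\ge64L$. At least $3/4$ of the blocks can be assigned a {\em type}, out of $O(SL^3)$ types, with the following property. Every non-empty set of blocks of the same type has a member $y$ such that each member equals $\varphi^\Delta(y)$ for some $0\le\Delta\le d$.
\end{lemma}

Since the blocks have equal lengths, such a $\varphi^\Delta$ maps each letter of $y$ to a single letter.

\begin{proof}
Call a node {\em big} if its length is at least $64L$. The relevant big nodes form a tree $\T$ containing the root. Its rightmost root-to-leaf path is the {\em spine}. Nodes of $\T$ off the spine have their whole yields within the first $n$ positions, so $\T$ has $\lambda\le n/(64L)+1\le n/(32L)$ leaves. A {\em piece} is a relevant node that is not big but has a big parent. The yields of the pieces tile the first $n$ positions, the last one possibly extending further.

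A node of $\T$ is {\em plain} if it has exactly one child in $\T$. We divide the pieces into {\em runs}. Each maximal path of plain nodes gives two runs: the pieces hanging to its left, and those hanging to its right. Each non-plain node gives one run per maximal sequence of consecutive pieces among its children. There are fewer than $2\lambda$ non-plain nodes, they have fewer than $2\lambda$ children in $\T$, and there are fewer than $2\lambda$ maximal plain paths. So there are at most $8\lambda\le n/(4L)$ runs, and at least $3/4$ of the blocks lie within a single run. These blocks will get types.

Such a block is of {\em kind} 0 if the pieces it meets are siblings. Otherwise they hang from a plain path, which is either contained in the spine or disjoint from it. The block is then of kind 1 if they hang to the right, of kind 2 if they hang to the left of a path off the spine, and of kind 3 if they hang to the left of a path on the spine. List the pieces from right to left for kind 1, and from left to right otherwise. The type of the block consists of:
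\begin{itemize}
\item its kind;
\item the letter of the parent of its first piece, and the position of that piece in the corresponding rule;
\item the number of pieces, their total length, and the offset of the block in their concatenated yields.
\end{itemize}
This gives $O(SL^3)$ types. As an exception, a block of kind 3 that meets a piece of height below $64\sigma L$ gets a type of its own. Such a block contains the first position of the yield of a spine node of height at most $64\sigma L$, namely the parent of its last piece. Hence there are $O(SL)$ exceptions.

Take two distinct blocks of the same type, whose first pieces have heights $t$ and $t+\Delta$, with $\Delta\ge0$. The pieces of each are enumerated by a walk. The walk starts at the first piece and advances through its siblings in the listing direction. On meeting a big node, it descends to the first child of that node in the same direction.

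We claim that the two walks make the same moves. For kind 0 neither descends. For the other kinds, consider the first disagreement. Both walks stand at the same position of the same rule, on a letter $a$, at heights $u$ and $u+\Delta$. Exactly one of the two nodes is big, necessarily the upper one.

For kind 3 we have $u\ge64\sigma L$. By Lemma~\ref{lem:growth}, $a$ is then bounded and has the same length at both heights, a contradiction. For kinds 1 and 2, the parent in the lower walk has a big child further ahead in the listing direction. The corresponding child in the upper walk is big as well. It is also relevant: for kind 1 it lies to the left of a relevant node, and for kind 2 its parent is off the spine. So the upper parent has two children in $\T$, although it is plain. This proves the claim.

The two lists of pieces therefore carry the same letters, at heights differing by $\Delta$. Their concatenated yields are $x$ and $\varphi^\Delta(x)$ for some $x$. These have equal lengths, so $\varphi^\Delta$ acts letter by letter. Since the offsets agree, it maps the first block to the second. Given a set of blocks of one type, we take as $y$ one whose first piece is lowest.\qed
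\end{proof}

\section{The measure $\ell$ is hard to approximate}

We reduce from the following form of the hardness of graph coloring.

\begin{proposition}[Feige and Kilian \cite{FK}]\label{prop:fk}
Let $\theta>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes $v$-vertex graphs that can be colored with at most $v^\theta$ colors from those whose independent sets all have size at most $v^\theta$.
\end{proposition}

\begin{theorem}\label{thm:np}
Let $\eps>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\ell$ within a factor $n^{1/4-\eps}$ on strings of length $n$ over alphabets of size at most $n$.
\end{theorem}

The lines of our string correspond to tuples of vertices. Lines with equal colors will be able to share a template, whereas lines that form a clique will not. Tuples serve to amplify the gap, as in reductions from coloring in learning theory \cite{ABFKP}.

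Fix a constant integer $q\ge20$ and let $\theta=1/q^2$. Given a graph with $v$ vertices, $v$ large, put
\[
r=2q^2,\qquad N=v^r,\qquad D=v^{4q}=N^{2/q}.
\]
A {\em field} is either $0$ or a pair $(c,C)$, where $c\in[r]$ and $C$ is a clique of $q$ vertices. There are $F\le1+rv^q$ fields. Let $L=vF\le N^{1/q}$. We draw independent uniform {\em variables} from $[D]^v$: one called $X(i,0)$ for each $i\in[N]$, and one called $X(i,c,C,u)$ for each $i\in[N]$, field $(c,C)$ and vertex $u\in C$.

The string $w$ is a single page, with a line for each of the $N$ tuples of vertices $\rho=(\rho_1,\dots,\rho_r)$. A line has $N$ blocks of length $L$, and a block has $v$ positions per field. In line $\rho$, the block of {\em index} $i$ contains
\begin{itemize}
\item in field $0$, the variable $X(i,0)$;
\item in field $(c,C)$, the variable $X(i,c,C,\rho_c)$ if $\rho_c\in C$, and $v$ zeros otherwise.
\end{itemize}
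Finally, each value $x$ in line $\rho$ is replaced by the symbol $(\rho,x)$, so different lines use disjoint alphabets. The length is $n=N^2L\le N^{2+1/q}$.

\begin{lemma}\label{lem:yes}
If the graph can be colored with at most $v^\theta$ colors, then $\ell(w)=O(N^{1+3/q})$.
\end{lemma}

\begin{proof}
Let $G$ have a row per line and a column per pair $(f,x)$, with $f$ a field and $0\le x\le D$. Set $G[\rho,(f,x)]=(\rho,0)$ if $f=(c,C)$ with $\rho_c\notin C$, and $G[\rho,(f,x)]=(\rho,x)$ otherwise.

For each of the at most $N^\theta$ tuples of colors $\kappa$ we form a template of length $NL$, with $m=0$. Its $i$-th block has $X(i,0)$ in field $0$. In field $(c,C)$ it has $X(i,c,C,u)$ if some $u\in C$ has color $\kappa_c$, and zeros otherwise; such a $u$ is unique because $C$ is a clique. Each value is paired with its field to give a column index. If $\rho$ has colors $\kappa$, the reading of this template at $\rho$ is line $\rho$. Lemma~\ref{lem:pages} gives $\ell=O(NFD+N^{1+\theta}L)=O(N^{1+3/q})$.\qed
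\end{proof}

For the converse we cannot just count strings, because $w$ has a short description for every graph. Instead, we show that a small {\em part} of a small L-system would determine too many variables.

\begin{lemma}\label{lem:no}
If all independent sets have size at most $v^\theta$, then $\ell(w)>N^{3/2-5/q}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Suppose that an L-system of size $S\le N^{3/2-5/q}$ generates $w$. Lemma~\ref{lem:types} gives $O(N^{3/2-2/q})$ types. Divide the lines into $\sqrt N$ groups of $\sqrt N$ lines. In at least half of the groups, at least half of the blocks have a type. The sets of letters that $\tau$ maps to symbols of different groups are disjoint. So for one of those groups this set $V'$ has size at most $2S/\sqrt N\le N$. From now on we only consider the $N^{3/2}$ blocks of that group.

A {\em witness} is a set of $q$ blocks of the same type, together with a field in which they contain $q$ variables with different names. Take a maximal family of witnesses whose sets of block indexes are pairwise disjoint. We claim that it has at least $J=\lceil N/(4q)\rceil$ members.

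Otherwise the family uses fewer than $N/4$ indexes, so at least $N^{3/2}/4$ typed blocks have unused indexes. Among them, $\Omega(N^{2/q})>qN^{1/q}$ share a type. If these have $q$ distinct indexes, we obtain a new witness with field $0$. If not, more than $N^{1/q}=(v^{1/q})^r$ of them share an index. Their lines then take more than $v^{1/q}$ values in some coordinate $c$. By the Erd\H{o}s--Szekeres bound on Ramsey numbers, any $(a+1)^{q-1}$ vertices include a $q$-clique or an independent set of size $a+1$. For $a=\lfloor v^\theta\rfloor$ and large $v$ we have $(a+1)^{q-1}\le v^{1/q}$, so those values include a $q$-clique $C$. This gives a new witness with field $(c,C)$. Both cases contradict maximality.

We now write a {\em certificate} for $J$ of the witnesses, numbering the letters of $V'$ within $[N]$. It contains:
\begin{enumerate}
\item For each $a\in V'$, the symbol $\tau(a)$. Also, if it exists, the least $j\ge1$ such that $\varphi^j(a)$ is a single letter of $V'$, together with that letter. Note that $j\le\sigma$, as $\varphi(a),\dots,\varphi^j(a)$ are distinct single letters.
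\item For each witness, its field, the positions of its blocks, and the $q$ exponents $\Delta\le n^{c_0}$ given by Lemma~\ref{lem:types}.
\item For each witness, the $v$ letters that the block $y$ of Lemma~\ref{lem:types} has in that field.
\end{enumerate}
The first two items take $O(N\log N)$ bits, and the third has at most $N^{vJ}$ possibilities.

Whenever $a$ and $\varphi^\Delta(a)$ are both letters of $V'$, we can obtain the second from the first by following the pointers of item~1 until their values $j$ add up to $\Delta$. So the certificate alone gives the names and the values of $qJ$ different variables. A fixed certificate predicts these values correctly with probability at most $D^{-vqJ}=N^{-2vJ}$. The probability that some certificate is correct is thus at most $2^{O(N\log N)}N^{-vJ}$. This is $o(1)$, because $vJ/N\to\infty$.\qed
\end{proof}

The string $w$ is built in polynomial time, and the bounds of Lemmas~\ref{lem:yes} and~\ref{lem:no} differ by a factor $\Omega(N^{1/2-8/q})$. For a large enough constant $q$ this exceeds $n^{1/4-\eps}$. Theorem~\ref{thm:np} now follows from Proposition~\ref{prop:fk}.

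\section{Other formats do not reach $\ell$ efficiently}

Theorem~\ref{thm:np} leaves room for a compressor that reaches $\ell$ with a format more convenient than L-systems. We exclude this under an average-case assumption.

Take $k$ known disjoint sets of vertices of equal size, called {\em parts}, and join each pair of vertices independently with probability $1/2$. In the {\em planted} case, we also choose a uniform vertex from each part and make the chosen vertices a clique. We use the following weak form of a conjecture of Brennan and Bresler \cite[Conj.~2.3]{BB}.

\begin{conjecture}[$k$-partite planted clique]\label{conj:pc}
For every $\eps>0$, with parts of size $\lceil k^{1+\eps}\rceil$, no randomized polynomial-time algorithm distinguishes the two cases with error probability $o(1)$ as $k\to\infty$.
\end{conjecture}

\begin{theorem}\label{thm:pc}
If Conjecture~\ref{conj:pc} holds, there is no $(4/5+\eps,\eta)$-test for $\ell$, for any $\eps,\eta>0$.
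\end{theorem}

For the rest of the section, suppose that such a test exists, with $\eps$ and $\eta$ rational. For large $k$ set
\begin{gather*}
K=\lfloor k/2\rfloor,\quad B_0=\lceil k^{1+\eps}\rceil,\quad W=\lceil\log^2k\rceil,\quad B=1+W(B_0-1),\\
N=KB,\quad R=\lceil2B\ln N\rceil,\quad M=R^2W^5,\quad p=\eta/(4R).
\end{gather*}
Split $[N]$ into $K$ parts of size $B$. A {\em transversal} $\alpha=(\alpha_1,\dots,\alpha_K)$ takes one element from each part. Let $\UU_B$ be the uniform distribution on $N\times N$ bit matrices. The distribution $\PP_B$ additionally picks two independent uniform transversals $\alpha,\beta$ and sets the entries in $\alpha\times\beta$ to zero. Define $\UU_{B_0}$ and $\PP_{B_0}$ likewise, with parts of size $B_0$.

In Conjecture~\ref{conj:pc}, the complemented adjacency matrix between $K$ parts and $K$ other parts is distributed as $\UU_{B_0}$ or $\PP_{B_0}$. It therefore suffices to distinguish these two with error $o(1)$.

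Let $G$ be a uniform $(N+M)\times N$ bit matrix. Pages will have $N$ lines of $K$ bits, and we also view them as matrices. To {\em stamp} a page, we choose $m\in[M]$ and transversals $\alpha,\beta$ uniformly, and overwrite each line $\rho\in\alpha$ with the reading at $\rho$ of the template $(\beta,m)$. A stamp copies a hidden submatrix of $G$, as in the planted random subgraph problem \cite{ABIKN,BJRZ}. A {\em printed page} results from applying $R$ independent stamps to the all-zero page.

A concatenation of $M$ pages has length $n=MNK=k^{5+3\eps+o(1)}$. Suppose they are all printed from the same $G$. We apply Lemma~\ref{lem:pages}, adding a zero column to $G$ for the unstamped lines. Since $N\le M$, we get
\[
\ell=O(MN+MRK)=k^{4+3\eps+o(1)}\le n^{4/5+\eps}.
\]
So the test accepts these strings.

The usual hybrid argument would now distinguish one printed page from a uniform one with advantage about $1/M$, which is too small for us. We obtain a constant advantage by a selection argument, in the spirit of hard-core lemmas \cite{Imp}.

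\begin{lemma}\label{lem:select}
There is a randomized polynomial-time algorithm $A_1$ whose acceptance probability on $(G,H)$ is at least $\eta/3$ larger when $H$ is printed from $G$ than when $H$ is an independent uniform page.
\end{lemma}

\begin{proof}
By repeating the test, we may assume that it accepts concatenations of printed pages with probability at least $1-1/n$, and accepts each string outside a set $\mathcal A$ of size at most $2^{(1-\eta)n}$ with probability at most $1/n$. Given $G$, the {\em value} of a sequence of $i\le M$ pages is the probability that the test accepts it after $M-i$ independent printed pages are appended.

Let $Q=\lceil4/\eta\rceil$. We build a string in $M$ steps. At each step we draw $Q$ independent candidates for the next page, one printed and the others uniform. We estimate the value of each extension with $M^4$ trials, and select the candidate with the largest estimate, breaking ties at random.

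Appending the printed candidate would preserve the expected value. The selected one is worse by at most the sum of the $Q$ absolute estimation errors, whose expectation is at most $Q/M^2$. So the final string is accepted with probability at least $1-1/n-Q/M$, and it lies in $\mathcal A$ with probability $1-o(1)$.

Let $Z$ count the steps that select the printed candidate. Fix a string of $\mathcal A$ and a sequence of selections with $Z\le2\eta M/3$. The uniform candidates it selects agree with that string with probability at most $2^{-(1-2\eta/3)n}$. Hence the probability of ending in $\mathcal A$ with $Z\le2\eta M/3$ is at most $Q^M2^{-\eta n/3}=o(1)$. It follows that $\E Z/M\ge2\eta/3-o(1)$.

Algorithm $A_1$ picks a uniform $i\in[M]$ and runs the first $i$ steps, using $H$ in place of the printed candidate of step $i$. It accepts if $H$ is selected. For printed $H$ this has probability $\E Z/M$. For uniform $H$ it has probability $1/Q\le\eta/4$, by symmetry.\qed
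\end{proof}

Applying $R$ stamps to a uniform page gives the same result as applying them to the zero page, unless some line is never stamped. That has probability at most $N(1-1/B)^R\le1/N$. Let $A_2$ pick $j\in\{0,\dots,R-1\}$ uniformly, apply $j$ fresh stamps to its input page, and run $A_1$. By telescoping, $A_2$ distinguishes a uniform page stamped {\em once} from a uniform page, given $G$, with advantage at least $(\eta/3-1/N)/R\ge p$.

This advantage is small. The hidden shift $m$ lets us turn it into a large {\em ratio} of acceptance probabilities.

\begin{lemma}\label{lem:shift}
There is a randomized polynomial-time algorithm $A_3$ that accepts $\PP_B$ with probability at least $p$, and $\UU_B$ with probability at most $p/W^2$.
\end{lemma}

\begin{proof}
Let $G$, $H$ and $H'$ be independent and uniform. Define
\[
\Phi(G,H)=\Pr[A_2\text{ accepts }(G,H)]-\E_{H'}\Pr[A_2\text{ accepts }(G,H')],
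\]
so that $|\Phi|\le1$ and $\E[\Phi\mid G]=0$. Let $j(\gamma)$ be the part containing $\gamma$. For $m\in[M]$, the matrix
\[
X_m[\rho,\gamma]=G[\rho+m,\gamma]\oplus H[\rho,j(\gamma)]\qquad(\rho,\gamma\in[N])
\]
is uniform. Put $f_m(x)=\E[\Phi\mid X_m=x]$ and $f=\frac1M\sum_mf_m$.

Draw $x$ from $\PP_B$, with transversals $\alpha,\beta$, and then draw $(G,H)$ uniformly subject to $X_m=x$. Given $\alpha$ and $\beta$, the pair is uniform subject to the equations $H[\rho,j]=G[\rho+m,\beta_j]$ for $\rho\in\alpha$ and $j\in[K]$. That is, $G$ is uniform and $H$ is a uniform page stamped with $(m,\alpha,\beta)$. Therefore $\E_{\PP_B}f\ge p$.

We next show that the random variables $f_m(X_m)$ are orthogonal. For a matrix $A$ with $N$ columns, let $\overline A$ list the bits $A[i,\gamma]\oplus A[i,\gamma']$ with $j(\gamma)=j(\gamma')$. Let $G^\circ$ consist of the first column of each part of $G$. Then $\overline G$, $G^\circ$ and $H$ are independent. Given $\overline G$, the matrix $X_m$ is determined by
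\[
Y_m[\rho,j]=G^\circ[\rho+m,j]\oplus H[\rho,j].
\]
For $m<m'$, the matrix $Y_m\oplus Y_{m'}$ depends only on $G^\circ$. It is uniform, because its row $\rho$ involves row $\rho+m'$ of $G^\circ$ and its earlier rows do not. Also, $Y_m$ is uniform given $G$. So $(Y_m,Y_{m'})$ is uniform given $\overline G$, and $X_m$ and $X_{m'}$ are conditionally independent given $\overline G$.

Moreover, $\overline G$ determines $\overline{X_m}$, and given $\overline G$ the matrix $X_m$ is uniform subject to that value. Since $\overline{X_m}$ is a function of $G$,
\[
\E[f_m(X_m)\mid\overline G]=\E[f_m(X_m)\mid\overline{X_m}]=\E[\Phi\mid\overline{X_m}]=0 .
\]
This proves orthogonality. Writing $\Psi=\sum_mf_m(X_m)$, we get
\[
\E\Psi^2=\sum_m\E f_m(X_m)^2=\E[\Phi\Psi]\le(\E\Psi^2)^{1/2}.
\]
Thus $\sum_m\E_{\UU_B}f_m^2\le1$. By convexity $\E_{\UU_B}f^2\le1/M$, so $\E_{\UU_B}|f|\le1/\sqrt M$.

On input $x$, a {\em trial} picks $m$ and $H$ uniformly, sets the rows $m+1,\dots,m+N$ of $G$ so that $X_m=x$, and fills the other rows at random. It returns $A_2(G,H)-A_2(G,H')\in\{-1,0,1\}$ for a fresh $H'$, which has mean $f(x)$. Algorithm $A_3$ computes the average $\hat f$ of $M$ trials and accepts with probability $\max(\hat f,0)$. It accepts $\PP_B$ with probability at least $\E\hat f\ge p$. It accepts $\UU_B$ with probability at most $\E|f|+\E|\hat f-f|\le2/\sqrt M$, which is at most $p/W^2$ for large $k$.\qed
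\end{proof}

The last step embeds the input in a larger random instance, as Hirahara and Shimizu do for planted cliques \cite{HS23,HS24}. Its analysis follows Yao's direct product argument \cite{Yao}.

\begin{lemma}\label{lem:amp}
The distributions $\PP_{B_0}$ and $\UU_{B_0}$ can be distinguished in randomized polynomial time with error $o(1)$.
\end{lemma}

\begin{proof}
To {\em pad} a matrix $x$, map each of its row parts and column parts into the corresponding part of size $B$ by an independent uniform injection, and fill the other entries with random bits. Padding maps $\UU_{B_0}$ to $\UU_B$ and $\PP_{B_0}$ to $\PP_B$. Let $\psi(x)$ be the probability that $A_3$ accepts a padding of $x$. Under $\UU_{B_0}$, Markov's inequality gives $\psi(x)\le p/(4W)$ with probability at least $1-4/W$.

Call $x$ {\em bad} if $\psi(x)<p/(2W)$, and let $\xi$ be the probability of this under $\PP_{B_0}$. Draw $y$ from $\PP_B$. In each row part and column part, split the $B-1$ non-planted indexes at random into $W$ sets of size $B_0-1$. Let $x_i$ be the submatrix formed by the planted indexes and the $i$-th sets, with each part in independent random order.

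The matrices $x_1,\dots,x_W$ are independent, because they only share planted entries, which are zero. Each pair $(x_i,y)$ is distributed as a sample of $\PP_{B_0}$ and a padding of it. Hence
\[
p\le\Pr[A_3\text{ accepts }y]\le(1-\xi)^W+W\cdot\frac p{2W}.
\]
This gives $\xi\le\ln(2/p)/W=o(1)$. We estimate $\psi(x)$ within $p/(10W)$ by sampling, and answer ``planted'' if the estimate exceeds $3p/(8W)$.\qed
\end{proof}

Lemma~\ref{lem:amp} contradicts Conjecture~\ref{conj:pc}, which proves Theorem~\ref{thm:pc}. In particular, under the conjecture, $\ell$ cannot be approximated within $n^{1/5-\eps}$ even on binary strings.

\section{NU-systems can run programs}

An extraction applies a coding to a whole string at constant cost. We use this to run a computation on many inputs at once, each input being stored in the name of a letter.

A {\em width-5 program} is a sequence of instructions $(i,\pi_0,\pi_1)$, where $\pi_0$ and $\pi_1$ are permutations of $[5]$. On input $x$ it starts in state $1$, each instruction applies $\pi_{x[i]}$ to the state, and the output is $\one$ iff the final state is not $1$. By Barrington's theorem \cite{Bar}, a circuit of depth $h$ with NOT gates and binary AND and OR gates has such a program of length at most $4^h$.

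\begin{lemma}\label{lem:bp}
If $w$ is the truth table, of length $n=4^r$, of a width-5 program of length $\lambda\ge1$, then $\nu(w)=O(\lambda\sqrt n\log n)$.
\end{lemma}

\begin{proof}
Fixing the first $r$ input bits cuts $w$ into $\sqrt n$ segments. Each is the truth table of a program of length $\lambda$ on $r$ bits.

A {\em token} is a pair $(x,e)\in\{\zero,\one\}^r\times[5]$. We use a constant number of maps $f_1,\dots,f_c$ on tokens. One rotates $x$ by one position. For each pair $(\pi_0,\pi_1)$, one replaces $e$ by $\pi_{x[1]}(e)$. The last one, $f_c$, returns $\zero$ if $e=1$ and $\one$ otherwise. Each token $a$ is a letter, and has $c$ auxiliary letters with
\[
a\to a_1\to a_2\to\cdots\to a_c,\qquad\tau(a_j)=f_j(a).
\]
If $\varphi(X)$ is a string $u$ of $\sqrt n$ tokens, then a new letter with rule $X'\to X(j+1)[1:\sqrt n]$ has $\varphi(X')=\tau(\varphi^j(u))=f_j(u)$.

We start from a letter whose rule lists all the tokens $(x,1)$ in lexicographic order. The size so far is $O(\sqrt n)$. An instruction is executed on all the tokens with $r+1$ new letters: we rotate until the required bit comes first, apply the permutations, and complete the rotation. After the last instruction we apply $f_c$. Each segment is thus the right-hand side of a letter, obtained at cost $O(\lambda r)$. The axiom lists these $\sqrt n$ letters, and $d=1$.\qed
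\end{proof}

A {\em pseudorandom function family in $\mathrm{NC}^1$} is, for each $\kappa$, a distribution on functions $\{\zero,\one\}^\kappa\to\{\zero,\one\}$ with circuits of depth $O(\log\kappa)$, which no polynomial-time oracle algorithm distinguishes from a uniform function with non-negligible advantage. Such families exist if factoring Blum integers is hard, and also under the decisional Diffie--Hellman assumption \cite{NR}. We apply them as Razborov and Rudich \cite{RR} do for circuit size.

\begin{theorem}\label{thm:nu}
If there is a pseudorandom function family in $\mathrm{NC}^1$, there is no $(1/2+\eps,\eta)$-test for $\nu$, for any $\eps,\eta>0$. In particular, $\nu$ cannot then be approximated within $n^{1/2-\eps}$ in polynomial time, even on binary strings.
\end{theorem}

\begin{proof}
The functions have width-5 programs of length $\kappa^c$ for some constant $c$. Let $n$ be the least power of $4$ above $\kappa^{2c/\eps}$. We query the oracle on its first $n$ inputs and run the test on the string of answers, which takes time polynomial in $\kappa$. For a function of the family, Lemma~\ref{lem:bp} gives $\nu=O(n^{1/2+\eps/2}\log n)$, so the test accepts with probability at least $2/3$ for large $\kappa$. For a uniform function it accepts with probability at most $1/3+o(1)$, a contradiction.\qed
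\end{proof}

\section{A compressor with a guarantee in terms of $\ell$}

We now show that strings with very small L-systems can be compressed efficiently. It suffices to add one kind of phrase to Lempel-Ziv parsing.

A string $x$ is a {\em weave} of width $m$ and periods at most $p$ if each of its $m$ {\em columns} $x[j]\,x[j+m]\,x[j+2m]\cdots$ has a period at most $p$. The period may depend on the column. Such a weave can be stored in $O(mp)$ words, and its prefixes are also weaves. A {\em copy} is a phrase that has an earlier occurrence in the text.

\begin{lemma}\label{lem:parse}
A string generated by an L-system of size $S$ can be parsed into $O(S^2\sqrt n)$ single symbols and copies, plus $O(S)$ weaves of width at most $\sqrt n$ and periods at most $S$.
\end{lemma}

\begin{proof}
Codings preserve copies and weaves, so we parse $\varphi^d(s)[1:n]$. Let $q=\lceil\sqrt n\rceil$ and $h=3\sigma q$. Lemma~\ref{lem:growth}(a) implies the following fact.
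\begin{itemize}
\item[($*$)] If $x$ consists of bounded letters and $t_1,t_2,\ldots\ge\sigma$ is an arithmetic progression, then $\varphi^{t_1}(x)\varphi^{t_2}(x)\cdots$ is a weave of width $|\varphi^\sigma(x)|$ and periods at most $\sigma$.
\end{itemize}

Call a letter {\em fast} if it derives, in zero or more steps, a letter $c$ such that $\varphi^p(c)=xcy$ for some $p\in[\sigma]$, with a growing letter $e$ in $xy$. It then derives $c$ in fewer than $\sigma$ steps. So a fast node of height at least $h$ has $q$ descendants with letter $e$, disjoint yields, and heights at least $\sigma q$. By Lemma~\ref{lem:growth}(b), its length exceeds $q^2\ge n$.

Below a non-fast node, any path of $\sigma$ steps through growing letters repeats a letter $c$. Then $\varphi^p(c)=xcy$ with $p\in[\sigma]$ and only bounded letters in $xy$. From there on, the growing descendants form a single path, whose letters have period $p$. We call this path a {\em loop}.

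\smallskip\noindent{\em Fast nodes.} The relevant fast nodes of height at least $h$ form a path from the root, possibly empty. This is because the parent of a fast node is fast, and nothing to the right of such a node is relevant. Each is the first fast child of the previous one. So after fewer than $\sigma$ steps their letters repeat with a period $p\le\sigma$, say $\varphi^p(c)=xcy$ with $x$ to the left of the path.

If the path has more than $h$ nodes, it completes at least $q$ turns of this cycle. These place $q$ strings $\varphi^t(x)$ with $t\ge h$ within the first $n$ positions. Hence $x$ has only bounded letters and $|\varphi^\sigma(x)|\le\sqrt n$. By ($*$), all the complete turns together produce a single weave.

In either case, $O(h)$ nodes of the path remain, and their heights lie in two intervals of length $O(h)$. Consider their relevant children off the path, or the root if the path is empty. These $O(Sh)$ nodes and the possible weave cover the first $n$ positions. Each of the nodes has height below $h$, or is non-fast with height in one of two intervals of length $O(h)$.

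\smallskip\noindent{\em The other nodes.} We process these nodes recursively from left to right, cutting the last phrase at position $n$. A node of length one gives a symbol. A node with the same letter and height as one already processed gives a copy. Any other node is {\em opened}, meaning that we process its children, with the following exception.

Suppose we are below a non-fast node from an interval $[t_1,t_2]$ with $t_1>3h$, and we meet a growing letter $c$ at height $t_0=t_1-h$. It lies on a loop, say $\varphi^p(c)=xcy$, that has completed at least $q$ turns above it. Choose $t'\equiv t_0\pmod p$ with $h\le t'<h+\sigma$. Then
\[
\varphi^{t_0}(c)=\bigl(\varphi^{t_0-p}(x)\cdots\varphi^{t'}(x)\bigr)\;\varphi^{t'}(c)\;\bigl(\varphi^{t'}(y)\cdots\varphi^{t_0-p}(y)\bigr).
\]
We output the outer factors as weaves, by ($*$), and process the middle node recursively. The left weave has width at most $\sqrt n$, because the $q$ earlier turns placed $q$ strings of length $|\varphi^\sigma(x)|$ before it. The same bound holds for the right weave if we reach it, because $\varphi^{t'}(c)$ precedes it and contains $q$ disjoint strings of length $|\varphi^\sigma(y)|$.

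The exception applies at most once per letter and interval, so there are $O(\sigma)$ weaves. Bounded nodes of height $t_0$ are opened for at most $\sigma$ further levels. The opened nodes therefore have $O(h)$ different heights. Each pair of letter and height is opened at most once, so the number of phrases is $O(Sh)=O(S^2\sqrt n)$.\qed
\end{proof}

\begin{theorem}\label{thm:alg}
There is a deterministic polynomial-time compressor whose output takes $O(\min(\ell^2\sqrt n,\,n))\subseteq O(\ell\,n^{3/4})$ words.
\end{theorem}

\begin{proof}
Give cost $1$ to symbols and copies, and cost $mp$ to a weave of width $m$ and periods at most $p$. The least cost of each substring as a phrase is computed in polynomial time, by trying all widths and finding the least period of each column. A cheapest parse is then a shortest path. Its cost is at most $n$, and it is $O(\ell^2\sqrt n)$ by Lemma~\ref{lem:parse}. The minimum of the two bounds is at most their geometric mean.\qed
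\end{proof}

Lemma~\ref{lem:parse} also gives lower bounds on $\ell$ for explicit strings. Let $w_r$ be the concatenation of all the binary strings of length $r$ in lexicographic order, each preceded by $\#$. Its length is $n=(r+1)2^r$.

\begin{theorem}\label{thm:sep}
In the family $\{w_r\}$ it holds that $\nu=O(\log n)$, $\ell=\Omega(n^{1/4}/\sqrt{\log n})$, and $\delta=\Omega(n/\log n)$. Consequently, $b=\Omega(n/\log n)$.
\end{theorem}

\begin{proof}
Take the rules $\#\to a\,z_0$ and $z_0\to z_1$, with $\tau(a)=\#$, $\tau(z_0)=\zero$ and $\tau(z_1)=\one$. Then $\tau\varphi$ inserts a $\zero$ after each $\#$, and $\tau\varphi^2$ inserts a $\one$. With $m_i=(i+2)2^i$, the rules
\[
X_0\to\#,\qquad X_{i+1}\to X_i(2)[1:m_i]\;X_i(3)[1:m_i]\quad(0\le i<r)
\]
give $\varphi(X_i)=w_i$ by induction. Taking axiom $X_r$ and $d=1$ shows that $\nu=O(r)$.

Every substring of length $2r+1$ contains a $\#$ followed by $r$ bits, so it occurs only once. This gives the bounds on $\delta$ and $b$, and shows that copies have length at most $2r$.

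Consider a weave in $w_r$ of width $m$ and periods at most $\ell$. Let $2^e$ be the least power of two that is at least $m\ell$. We claim that the weave has length $O(r2^e)$. This is clear if $e\ge r$, or if the weave has at most $r$ symbols. Otherwise, one of its first $r+1$ positions holds the bit of weight $2^e$ of some number $i$. Let $p\le\ell$ be a period of the column of that position. Advancing $(r+1)mp$ positions within the weave preserves the symbol, and leads to the same bit of $i+mp$. Since $mp\le2^e$, repeating this step flips the bit before the number has increased by $2^{e+1}$. The weave must end before then, which proves the claim.

Adding up the lengths of the phrases of Lemma~\ref{lem:parse}, we obtain $n=O(\ell^2\sqrt n\log n)$.\qed
\end{proof}

\section{Conclusions and open questions}

For the copy-paste measures, a short representation can be found efficiently whenever it exists, up to polylogarithmic factors. Under the assumptions of Theorems~\ref{thm:pc} and~\ref{thm:nu}, this fails for $\ell$ and $\nu$ by polynomial factors, whatever the output format. In particular, no efficiently computable quantity can then track these measures as closely as $\delta$ tracks $b$.

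Our exponents do not match. Under Conjecture~\ref{conj:pc}, the best factor by which an efficient compressor can approach $\ell$ lies between $n^{1/5-\eps}$ and $O(n^{3/4})$. The compressor of Theorem~\ref{thm:alg} does not output an L-system, so it is not an approximation algorithm in the sense of Theorem~\ref{thm:np}. Is there a polynomial-time compressor that uses $(\ell\log n)^{O(1)}$ words? For $\nu$, we do not know whether a factor $n^{1-\eps}$ can be achieved.

It would also be good to weaken the assumptions. Can Theorem~\ref{thm:np} be proved with a deterministic reduction, on a binary alphabet, or for $\nu$? Does Theorem~\ref{thm:pc} follow from the ordinary planted clique conjecture? Our proof needs exactly one planted column in each part.

Finally, both of our constructions for $\ell$ rely on the coding to conceal which lines share a rule. The variant $\ell_d$ of \cite{NU22} has no coding, yet it is $O(g)$ and can be $\sqrt n$ times smaller than $\delta$. It is a natural candidate for a measure that captures self-similarity and can still be approximated efficiently.

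\end{document}
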